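# An Uncertainty Principle for Incomplete Rankings and the Events that Short Rankings Identify

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiresolution analysis of Sibony, Clémençon and Jakubowicz, the information carried by rankings of at most $k$ items corresponds to a space $V^k$ of functions on the symmetric group $\mathfrak S_n$. We ask which yes/no properties of a full ranking have a frequency that this information identifies. We prove that for all sufficiently large $k$, whatever the size $n$ of the catalog, such a property depends on at most $0!+1!+\dots+(k-1)!$ items. The bound is attained, and only by properties that an adaptive questionnaire of $k$ items decides.

The main tool is a sharp uncertainty principle. For large $k$, a nonzero function in $V^k$ is nonzero on a proportion at least $1/k!$ of the full rankings. If this proportion is $K/k!$ with $K\le k/\log^5k$, the function is a linear combination of $(1+o(1))K$ indicators of incomplete rankings. Both exact bounds are false for $k=2$ and $k=3$.

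## 1 Introduction

Surveys and recommender systems rarely see a person's ordering of a whole catalog. They see orderings of a few items, and the items change from one person to the next. Sibony, Clémençon and Jakubowicz (2016) model these observations by the marginals of one probability distribution on full rankings. Their multiresolution analysis (MRA) describes the linear space of parameters that the marginals identify.

An analyst often wants a special kind of parameter: the proportion of people whose full ranking has a given property. With rankings of $k$ items, any property of $k$ fixed items can be measured. More is possible. The first few answers of a respondent can determine which item is shown next, and the resulting property involves many more than $k$ items. There are also identifiable properties that no such interview decides. For instance, pairwise comparisons identify the proportion of people who put three items in a given cyclic order.

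This leads to the question studied here. *On how many items can a property depend, if its frequency is identified by rankings of $k$ items?* It is not clear at first that the answer is bounded as the catalog grows. The mean rank of an item, for example, involves the whole catalog and is identified by pairs.

### 1.1 Our contributions

1. We answer the question exactly for all large $k$. The maximum is $0!+1!+\dots+(k-1)!$, and every extremal property comes from an adaptive interview (Theorem 6).
2. We prove an uncertainty principle for the MRA: a function made of low scales cannot be concentrated on few rankings. For large $k$ we find the exact minimum support and all minimizers. We also describe all functions whose support is within a factor $k/\log^5k$ of the minimum. This range is optimal up to the logarithms (Theorem 3).
3. We give bounds independent of $n$ for every $k$, and show that the exact statements fail for $k=2,3$.

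### 1.2 Related work

The spaces used here come from Sibony et al. (2016), and their dimensions from Reiner, Saliola and Welker (2014). We know of no earlier study of their Boolean elements or of their minimum supports. Sparse distributions with prescribed marginals have been studied, for instance by Yuster (2020) and Mao and Wu (2020), but that problem concerns cosets of the orthogonal complement of $V^k$.

On the hypercube, Nisan and Szegedy (1994) showed that a Boolean function of degree $d$ depends on at most $d2^{d-1}$ variables. Chiarelli, Hatami and Saks (2020) found the order $2^d$, and Wellens (2022) improved the constant. To our knowledge the optimal constant is unknown. Filmus and Ihringer (2019) and Filmus (2022) treat the slice. Theorem 6 is an analogue for rankings with an exact answer. Theorem 3 is an analogue of the minimum distance of Reed–Muller codes, and of the description of their light codewords by Kasami and Tokura (1970).

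The usual notion of degree on $\mathfrak S_n$ concerns absolute ranks (see Dafni et al., 2021), and neither theorem holds for it. The event that a given item is first has degree one, has probability $1/n$, and depends on every item. The general uncertainty inequality for finite groups (Meshulam, 1992) does apply to $V^k$. It gives the lower bound $1/\dim V^k$, which is of order $n^{-k}$ for fixed $k$.

Several of our tools are borrowed.

- Alternating sums over random boxes are standard in the testing of Reed–Muller codes (Alon et al., 2005).
- Products of commutators go back to Specht (1950). Lemma 7 is a form of the wavelet basis of Clémençon, Jakubowicz and Sibony (2014), which follows Ragnarsson and Tenner (2011).
- Lemma 13 adapts the arguments of Nisan–Szegedy and Chiarelli–Hatami–Saks.
- The inequality in Lemma 15 uses the minimal cover argument of Tuza (1985).

The main new step is Section 4. A finest commutator product cuts a ranking into blocks. A long block forces a large support, and short blocks allow the function to be decoded.

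### 1.3 Outline of the paper

- Section 2 gives the setting and states the results.
- Section 3 contains the algebraic facts that we need about the MRA.
- Section 4 proves the uncertainty principle.
- Section 5 proves the theorem on identifiable events. One combinatorial proof is postponed to the Appendix.
- Section 6 discusses what remains open.

## 2 Setting and main results

### 2.1 Scale and identifiability

The catalog is $[n]=\{1,\dots,n\}$. An incomplete ranking is a word $\pi$ with distinct letters in $[n]$; lengths $0$ and $1$ are allowed. Its set of letters is $c(\pi)$, and the rank of the letter $b$ is $\pi(b)$. We write $\Gamma(A)$ for the set of words with $c(\pi)=A$, so that $\mathfrak S_n=\Gamma([n])$, and $L(\Gamma(A))$ for the space of real functions on it. The ranking induced by $\sigma$ on $A$ is $\sigma_{|A}$.

Let $\mathfrak S_n(\pi)$ be the set of full rankings that induce $\pi$, and let $\mathbf 1_\pi$ be its indicator function. We denote by $\mathbb P$ the uniform distribution on $\mathfrak S_n$, so that $\mathbb P[\mathfrak S_n(\pi)]=1/|\pi|!$. Two words are *incompatible* if no full ranking induces both. This happens exactly when they order some common pair of letters in opposite ways.

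A function $F\in L(\Gamma(A))$ is identified with the function $\sigma\mapsto F(\sigma_{|A})$, which is said to *depend only on* $A$. A function *ignores* the item $a$ if it depends only on the other items. Otherwise $a$ is *relevant*. Logarithms are natural, and the constants in $O(\cdot)$ are absolute.

**Definition 1 (Scale).** Let $V^k=\operatorname{span}\{\mathbf 1_\pi:|\pi|\le k\}$. The *scale* of a function $f$ is the least $k$ with $f\in V^k$.

The spaces $V^0=V^1$ consist of the constants. An event $E\subset\mathfrak S_n$ is *identifiable at scale $k$* if $p(E)=p'(E)$ whenever the probability distributions $p$ and $p'$ have the same marginals on all sets of at most $k$ items.

**Lemma 2.** *The event $E$ is identifiable at scale $k$ if and only if $\mathbf 1_E\in V^k$.*

*Proof.* Two distributions have the same marginals up to size $k$ exactly when their difference is orthogonal to $V^k$. Every function orthogonal to $V^k$ is a multiple of such a difference, as one sees by perturbing the uniform distribution. ∎

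### 2.2 The uncertainty principle

**Theorem 3 (Uncertainty principle).** *There are absolute constants $k_0$ and $C$ with the following property. Let $n$ be arbitrary, let $f\in V^k$ be nonzero, and set $K=k!\,\mathbb P[f\ne0]$.*

1. *If $k\ge k_0$ and $K<3/2$, then $f$ is a multiple of $\mathbf 1_\pi$ for a word $\pi$ of length $k$. In particular $K\ge1$ whenever $k\ge k_0$.*
2. *If $k\ge k_0$ and $K\le k/\log^5k$, then $f$ is a linear combination of at most $(1+C/\log k)K$ functions $\mathbf 1_\pi$ with $|\pi|=k$.*
3. *For every $k\ge2$, one has $K\ge 1/(22k^6)$.*

Part 2 cannot be extended to $K\le k$. Take $|\pi|=k-1$ and $a\in c(\pi)$. The function $\mathbf 1_\pi\sum_{b\notin c(\pi)}\mathbf 1_{ba}$ lies in $V^k$ and has $K\le k$. Every item outside $c(\pi)$ is relevant, so the number of terms needed grows with $n$.

By duality, the linear systems of marginals solved by Sibony et al. remain solvable when many full rankings are forbidden.

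**Corollary 4.** *Let $n\ge k\ge k_0$, and let $X\subset\mathfrak S_n$ with $|X|<n!/k!$. For every real function on $\mathfrak S_n$ there is a real function that vanishes on $X$ and has the same marginals on all sets of at most $k$ items. This fails for $X=\mathfrak S_n(\pi)$ with $|\pi|=k$.*

*Proof.* By Theorem 3, restriction to $\mathfrak S_n\setminus X$ is injective on $V^k$. Hence every linear form on $V^k$ is the inner product with a function that vanishes on $X$. If $X=\mathfrak S_n(\pi)$, the marginal at $\pi$ of such a function is zero. ∎

### 2.3 Identifiable events

**Definition 5 (Questionnaire).** A *questionnaire of length $k$* is built recursively. The empty word is its only outcome of length $0$. For each outcome $\pi$ of length $j<k$, it names an item outside $c(\pi)$. The $j+1$ words obtained by inserting this item into $\pi$ are outcomes of length $j+1$.

The $k!$ outcomes of length $k$ partition $\mathfrak S_n$. The questionnaire *decides* an event if the event is a union of parts of this partition. Such an event is identifiable at scale $k$. A questionnaire of length $k$ names at most
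$$s_k=0!+1!+\dots+(k-1)!$$
different items.

**Theorem 6 (Identifiable events).** *For all sufficiently large $k$ and all $n$, an event that is identifiable at scale $k$ has at most $s_k$ relevant items. If it has exactly $s_k$, it is decided by a questionnaire of length $k$. Such events exist whenever $n\ge s_k$.*

*For every $k\ge2$, the number of relevant items is $O((k-1)!)$.*

**Example (Small scales).** Let $x_{ab}=\mathbf 1_{ab}-\mathbf 1_{ba}$. The function $x_{12}-x_{13}\in V^2$ is nonzero exactly when item $1$ lies between items $2$ and $3$. This has probability $1/3<1/2!$. The function $(x_{12}-x_{13})(x_{14}-x_{15})\in V^3$ is nonzero with probability $\int_0^1(2t(1-t))^2dt=2/15<1/3!$.

The functions
$$x_{12}+x_{23}+x_{31}\quad\text{and}\quad \tfrac12\big[x_{14}(x_{12}-x_{13})+x_{25}(x_{23}-x_{21})+x_{36}(x_{31}-x_{32})\big]$$
take only the values $\pm1$. They define an event of scale $2$ with $3>s_2$ relevant items, and an event in $V^3$ with $6>s_3$ relevant items. A lower bound on $k$ is therefore necessary in both theorems.

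## 3 Contractions and commutators in the MRA representation

For a set $B$ of items, let $H_B\subset L(\Gamma(B))$ be the orthogonal complement of the functions that ignore some item of $B$. Equivalently, $H_B$ consists of the functions whose marginals on all proper subsets vanish. Thus $H_\emptyset=\mathbb R$, and $H_B=0$ if $|B|=1$.

We use one external result: $\dim H_B$ is the number of fixed-point-free permutations of $B$ (Reiner et al., 2014; see Sibony et al., 2016, Section 5.1).

By induction on the scale, every $f\in V^k$ has an expansion
$$f=\sum_{|B|\le k}F_B,\qquad F_B\in H_B. \tag{1}$$

### 3.1 Contractions

Let $g\in L(\Gamma(N))$, let $a,b\in N$ be distinct, and let $\tau\in\Gamma(N\setminus\{a\})$. Define
$$\partial_{ab}g(\tau)=g(\tau[b\to ab])-g(\tau[b\to ba]),\qquad \partial_{a0}g(\tau)=g(a\tau),$$
where $\tau[b\to ab]$ is $\tau$ with the letter $b$ replaced by $ab$. These *contractions* record the value of $g$ when $a$ is first, and its jumps as $a$ moves through $\tau$. For fixed $a$ they therefore determine $g$. We shall often use the following property.

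> **(P)** If $g$ depends only on $A$, then $\partial_{a0}g$ and $\partial_{ab}g$ depend only on $A\setminus\{a\}$. Moreover $\partial_{ab}g=0$ unless $a,b\in A$.

Enumerate $B=\{b_1,\dots,b_k\}$. A *code* is a sequence $\gamma=(t_1,\dots,t_k)$ with $t_i\in\{0,b_{i+1},\dots,b_k\}$. It is *full* if for each $i$, either $t_i\ne0$ or $b_i=t_j$ for some $j<i$. On $L(\Gamma(B))$, the composition
$$\partial_\gamma=\partial_{b_kt_k}\cdots\partial_{b_1t_1}$$
is a linear form, which we write as $\langle\,\cdot\,,h_\gamma\rangle$.

We view functions as linear combinations of words and multiply them by concatenation. We write $[X,Y]=XY-YX$ and $[a_1,\dots,a_j]=[[a_1,\dots,a_{j-1}],a_j]$.

A *commutator product* on $B$ is a product $\ell_1\cdots\ell_m$ of such brackets, each of length at least $2$, that uses every letter of $B$ once. The sets of letters $B_1,\dots,B_m$ of the factors are its *blocks*. Deleting a letter amounts to substituting the empty word for it, and this annihilates a bracket. Hence $\ell_i\in H_{B_i}$, and the product lies in $H_B$.

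**Lemma 7 (Wavelet basis).** *For any enumeration of $B$, the $h_\gamma$ with $\gamma$ full form a basis of $H_B$. The commutator products span $H_B$.*

*Proof.* The $k!$ forms $\partial_\gamma$ together determine a function on $\Gamma(B)$, so they are linearly independent. If $\gamma$ is full, (P) shows that $\partial_\gamma$ annihilates every function that ignores an item of $B$. Thus $h_\gamma\in H_B$.

To count the full codes, go through $i=k,\dots,1$. Make $b_i$ a new cycle if $t_i=0$, and otherwise insert it after $t_i$ in the cycle of $t_i$. This is a bijection from codes to permutations of $B$. Full codes correspond to permutations without fixed points, so their number is $\dim H_B$.

Finally, $h_\gamma$ is obtained from the empty word as follows: for $i=k,\dots,1$, either prefix $b_i$ or replace $t_i$ by $[b_i,t_i]$. For a full code the result is a product of iterated commutators of length at least $2$. By the Jacobi identity, it is a linear combination of commutator products. ∎

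### 3.2 Finest commutator products

Let $F\in H_B$ be nonzero, with $|B|\ge2$. By Lemma 7, some commutator product $h$ satisfies $\langle F,h\rangle\ne0$. We call $h$ *finest* if it has the largest number of factors among these products.

**Lemma 8 (Symmetry of a finest product).** *Let $h$ be finest and let $[a_1,\dots,a_j]$ be one of its factors. Permuting $a_3,\dots,a_j$ in this factor does not change $\langle F,h\rangle$.*

*Proof.* It suffices to exchange $a_r$ and $a_{r+1}$, where $r\ge3$. With $X=[a_1,\dots,a_{r-1}]$, the Jacobi identity gives
$$[[X,a_r],a_{r+1}]-[[X,a_{r+1}],a_r]=[X,[a_r,a_{r+1}]].$$
Bracketing with each later letter is a derivation. The factor therefore changes by a sum of terms $X'Y'-Y'X'$, where $X'$ and $Y'$ are brackets of length at least $2$. So $h$ changes by a combination of commutator products with one more factor, and these are orthogonal to $F$. ∎

## 4 Proof of the uncertainty principle

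In Subsections 4.1 to 4.3, the function $f$ has scale exactly $k\ge2$, and $K=k!\,\mathbb P[f\neq0]$. We fix a set $B$ of size $k$ with $F:=F_B\ne0$ in (1). We also fix a finest product $h$ for $F$, with blocks $B_1,\dots,B_m$.

Let $\Pi$ be the set of concatenations $\pi^1\cdots\pi^m$ with $\pi^i\in\Gamma(B_i)$. The *cuts* are the ranks $|B_1|+\dots+|B_i|$ for $1\le i<m$.

### 4.1 Boxes

A vector of distinct real *scores*, one for each item, induces the ranking by increasing score. Independent uniform scores on any interval induce the uniform distribution. We write $f(u,y)$, where $u$ holds the scores of $B$ and $y$ those of the other items. In the random constructions below, ties have probability zero.

For $u,v\in\mathbb R^B$ and $S\subset B$, let $u^S$ agree with $v$ on $S$ and with $u$ elsewhere. These vectors are the vertices of a box. Every term of (1) other than $F$ ignores an item of $B$. Therefore
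$$\sum_{S\subset B}(-1)^{|S|}f(u^S,y)=\sum_{S\subset B}(-1)^{|S|}F(u^S)=:\Delta F(u,v). \tag{2}$$

For $x=(x_1<\dots<x_k)$ and $\pi\in\Gamma(B)$, let $x^\pi$ give the score $x_{\pi(b)}$ to each item $b$. We call $v$ *admissible* for $x$ if its coordinates are distinct and each of them either lies in $(x_r,x_{r+1})$ for a cut $r$, or exceeds $x_k$.

**Lemma 9 (Nonzero boxes).** *Let $h'$ be a commutator product with blocks $B_1,\dots,B_m$ and $\langle F,h'\rangle\ne0$. If $v$ is admissible for $x$, then $\Delta F(x^\pi,v)\ne0$ for some $\pi$ in the support of $h'$.*

*Proof.* Expand $\sum_{\pi\in\Pi}h'(\pi)\Delta F(x^\pi,v)$ as a sum over $S$. The term $S=\emptyset$ is $\langle F,h'\rangle$. Suppose that $S$ contains an item $b\in B_i$. By admissibility, the ranking induced by $(x^\pi)^S$ does not change when $b$ moves within $\pi^i$. The $i$-th factor of $h'$ lies in $H_{B_i}$, so this term vanishes. ∎

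From now on, $x$ is the vector of order statistics of $k$ independent uniform points of $[0,1]$. Its density is $k!$. Set $\eta=3\log k/k$, and call $x$ *regular* if the $k+1$ intervals into which it cuts $[0,1]$ all have length at most $\eta$. Then
$$\Pr[x\text{ is not regular}]\le(k+1)e^{-k\eta}=(k+1)k^{-3}<1/2 .$$
In a regular vector, each point lies within $\eta$ after the preceding point, or after $0$. This gives the following bound.

> **(V)** Let $R$ be a set of ranks and fix $(x_r)_{r\notin R}$. The values of $(x_r)_{r\in R}$ that make $x$ regular have volume at most $\eta^{|R|}$.

### 4.2 A long block forces a large support

**Proposition 10.** *If a block of $h$ has size $j$, then $2^j\le88\,k^6K$.*

*Proof.* Let the factor be $[a_1,\dots,a_j]$, and let $D=\{a_3,\dots,a_j\}$. Choose the following independently of each other and of $x$:

- a uniform ordering $\tau$ of $D$;
- a uniform vector $v\in(1,1+2\eta]^B$;
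- uniform scores $y$ in $[0,1+2\eta]$.

Let $h_\tau$ be $h$ with the letters of $D$ reordered as in $\tau$. By Lemmas 8 and 9, some $\pi$ in the support of $h_\tau$ has $\Delta F(x^\pi,v)\ne0$. This number does not depend on $x$, so we may choose $\pi$ as a function of $(\tau,v)$ alone. Put $u=x^\pi$. By (2), $f(u^S,y)\neq0$ for some $S$.

Fix $S$. We bound the density of $u^S$ at a point $z$, on the event that $x$ is regular. Let $r=|D\setminus S|$, so that $|S|\ge j-2-r$.

The word $\pi_{|D\setminus S}$ is built by taking the letters of $\tau_{|D\setminus S}$ in turn and adding each one at the left or right end. At most $2^r$ values of $\tau_{|D\setminus S}$ are therefore consistent with the order of $z$ on $D\setminus S$. They have total probability at most $2^r/r!$.

Given $(\tau,v)$, the density of $u_{B\setminus S}$ is at most $k!\,\eta^{|S|}$ by (V), and it vanishes at $z$ unless $\tau$ is consistent. The density of $v_S$ is $(2\eta)^{-|S|}$. Hence the density of $u^S$ is at most
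$$k!\,2^{-|S|}\frac{2^r}{r!}\le k!\,2^{2-j}\,\frac{4^r}{r!}\le44\cdot2^{-j}k!.$$

The vertices $u^S$ for different $S$ lie in disjoint regions, because $S$ is the set of coordinates that exceed $1$. Summing over $S$ gives
$$\tfrac12\le\Pr[x\text{ is regular}]\le44\cdot2^{-j}k!\,(1+2\eta)^k\,\mathbb P[f\ne0]\le44\cdot2^{-j}k^6K.\qquad∎$$

### 4.3 Short blocks reveal an incomplete ranking

When all blocks are short, cuts are plentiful. We can then spread the coordinates of $v$ so widely that every vertex of the box other than $u$ is likely to miss the support of $f$. In that case (2) expresses $f(u,y)$ through $F$ alone.

**Proposition 11.** *If $k$ is large enough and $K\le k/\log^5k$, there are $\pi\in\Gamma(B)$ and $\lambda\ne0$ such that*
$$\mathbb P[f\ne\lambda\mid\mathfrak S_n(\pi)]\le\varepsilon_k,$$
*where $\varepsilon_k=O(1/\log k)$ depends only on $k$.*

*Proof.* By Proposition 10, every block has size at most $J=11\log k$. Call a cut $r$ a *left* cut if $r\le k/4$, and a *right* cut if $r\ge3k/4$. There are at least $k/(5J)$ cuts of each kind.

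**Two samples.** Let $y$ consist of independent uniform scores in $[0,1]$, independent of $x$. Let $(x',y')$ be an independent copy of $(x,y)$. Call a cut $r$ *wide* if $x_{r+1}-x_r$ and $x'_{r+1}-x'_r$ are both at least $1/(k\log k)$. Let $G$ be the event that the following three conditions hold.

- Both $x$ and $x'$ are regular.
- For all $r$, the points $x_r$ and $x'_r$ are within $1/20$ of $r/k$.
- At least half of the left cuts and half of the right cuts are wide.

A given cut fails to be wide with probability at most $2/\log k$. So the third condition fails with probability at most $8/\log k$. The second fails with exponentially small probability, by Hoeffding's inequality. Thus $\Pr[G]=1-O(1/\log k)$.

Call an item of $B$ *early* if its block starts at a rank at most $k/2$, and *late* otherwise. On $G$, make the following independent choices for each $b\in B$. Choose a uniform wide cut $r_b$, among the right cuts if $b$ is early and among the left cuts if $b$ is late. Choose also a uniform $\theta_b\in(0,1)$. Set
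$$v_b=x_{r_b}+\theta_b(x_{r_b+1}-x_{r_b}),\qquad v'_b=x'_{r_b}+\theta_b(x'_{r_b+1}-x'_{r_b}).$$
The vector $v$ is admissible for $x$. The $2k$ numbers $(x,v)$ are in the same relative order as $(x',v')$. By Lemma 9, on $G$,
$$\big(\Delta F(x^\pi,v)\big)_{\pi\in\Pi}=\big(\Delta F(x'^\pi,v')\big)_{\pi\in\Pi}\ne0. \tag{3}$$
Given $(x,x')\in G$, the $v_b$ are independent. Each has density at most $(10J/k)\cdot k\log k=10J\log k$.

**The other vertices miss the support.** Set $\beta=10J^2\eta\log k=O(\log^4k/k)$. For large $k$ we have $\beta\le1$. We claim that
$$\Pr\big[G\text{ holds, and }f((x^\pi)^S,y)\ne0\text{ for some }\pi\in\Pi\text{ and }S\ne\emptyset\big]\le\beta K. \tag{4}$$

Given $x$ and $v$, the vertex $z=(x^\pi)^S$ is determined by three data: the set $S$, the set of ranks $R=\pi(S)$, and the word $\tau=\pi_{|B\setminus S}$. For fixed $S$ there are at most $J^{|S|}$ possible sets $R$. For fixed $(S,R,\tau)$, condition on $x'$ and integrate out $(x_r)_{r\in R}$ using (V). This shows that the density of $z$ on $G$ is at most
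$$k!\,(10J\eta\log k)^{|S|}.$$

Moreover, on $G$ the pair $(S,\tau)$ can be read from $z$. An early item has $z_b<0.6$ if $b\notin S$, and $z_b>0.7$ if $b\in S$. A late item has $z_b>0.45$ if $b\notin S$, and $z_b<0.35$ if $b\in S$. Once $S$ is known, $\tau$ is the order of the remaining coordinates. Different pairs $(S,\tau)$ thus correspond to disjoint deterministic regions $Z_{S,\tau}\subset[0,1]^B$.

By the union bound, the left side of (4) is at most
$$\sum_{S\ne\emptyset}\sum_\tau k!\,\beta^{|S|}\operatorname{vol}\{(z,y):z\in Z_{S,\tau},\ f(z,y)\ne0\}\le\beta K.$$
This proves (4). By symmetry, the same bound holds for the primed sample.

**Decoding.** Let $\Phi=(f(x^\pi,y))_{\pi\in\Pi}$, and define $\Phi'$ likewise. These random vectors are independent and have the same law. By (2), (3) and (4),
$$\sum_{\phi\ne0}\Pr[\Phi=\phi]^2=\Pr[\Phi=\Phi'\ne0]\ge\Pr[G]-2\beta K\ge1-\varepsilon_k .$$
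Hence some $\phi\ne0$ has $\Pr[\Phi=\phi]\ge1-\varepsilon_k$. Choose $\pi$ with $\lambda:=\phi_\pi\ne0$. The scores $(x^\pi,y)$ induce a uniform element of $\mathfrak S_n(\pi)$, which completes the proof. ∎

### 4.4 Proof of Theorem 3

Blocks have size at least $2$. By Proposition 10, a function of scale $\ell\ge2$ therefore satisfies $\mathbb P[f\ne0]\ge1/(22\ell^6\ell!)$. This bound decreases with $\ell$, and nonzero constants have full support. Part 3 follows.

For large $\ell$, Proposition 11 improves the bound to $1/(2\,\ell!)$. The finitely many remaining scales are covered by Part 3. So for large $k$, every nonzero $f\in V^{k-1}$ satisfies $k!\,\mathbb P[f\ne0]\ge k/2$.

Now let $f\in V^k$ be nonzero, with $K\le k/\log^5k$. By the preceding paragraph its scale is exactly $k$, and Proposition 11 provides $\pi$ and $\lambda$. Replacing $f$ by $f-\lambda\mathbf 1_\pi$ lowers $K$ by at least $1-2\varepsilon_k$. After at most $K/(1-2\varepsilon_k)$ such steps we reach the zero function. This proves Part 2.

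If $K<3/2$ and $k$ is large, fewer than two steps are needed. This proves Part 1. ∎

## 5 The items on which an identifiable event depends

Throughout this section, $f=\mathbf 1_E\in V^k$, and we fix an expansion (1). Let $\mu_j$ be the infimum of $\mathbb P[g\ne0]$ over all catalogs and all nonzero $g\in V^j$. By Theorem 3, $1/\mu_j=O(j!)$ for all $j\ge0$.

### 5.1 Faces

A *face* is a nonempty subset of some $B$ with $F_B\ne0$. Every relevant item forms a face of size one. For a set $S$ of items, let $\Omega_S$ be the set of rankings at which $f$ can be changed by moving only items of $S$. We write $\Omega_a$ for $\Omega_{\{a\}}$.

**Lemma 12.** *If $S$ is a face of size $r$, then $\mathbb P[\Omega_S]\ge\mu_{k-r}$.*

*Proof.* Take a maximal set $B\supset S$ with $F_B\ne0$, and enumerate it with the items of $S$ first. By Lemma 7, some full code $\gamma$ has $\partial_\gamma F_B\ne0$. Apply the same contractions to $f$. Every other nonzero term of (1) ignores an item of $B$, so $\partial_\gamma f$ is a nonzero constant. In particular
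$$g=\partial_{b_rt_r}\cdots\partial_{b_1t_1}f$$
is a nonzero function on $\Gamma([n]\setminus S)$.

Since $\gamma$ is full, each item of $S$ takes part in one of these $r$ contractions with $t_i\ne0$. By (P), only the terms $F_A$ with $A\supset S$ contribute to $g$, and each contribution depends only on $A\setminus S$. Thus $g$ has scale at most $k-r$.

Finally, $g(\tau)$ is a linear combination of values of $f$ on extensions of $\tau$, with coefficients that sum to zero. If $g(\tau)\ne0$, then $f$ is not constant on these extensions, and all of them lie in $\Omega_S$. ∎

**Lemma 13.** *Let $N$ be a set of relevant items. Let $X\subset\mathfrak S_n$ contain $\Omega_S$ for every $S\subset N$. Then there is a subset $N_1\subset N$ with*
$$|N\setminus N_1|=O\big((k-2)!\,\mathbb P[X]\big)\qquad\text{and}\qquad\sum_{a\in N_1}\mathbb P[\Omega_a]\le\mathbb P[X].$$

*Proof.* Suppose that a set $N'\subset N$ contains no face of size greater than $r$, and let $S_1,\dots,S_t\subset N'$ be disjoint. We first show that each ranking $\sigma$ belongs to at most $r^2$ of the sets $\Omega_{S_i}$.

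Represent $\sigma$ by scores. For each $i$ with $\sigma\in\Omega_{S_i}$, choose new scores for $S_i$ that change $f$, keeping all the scores involved distinct. Apply each of these changes independently with probability $\theta$, and let $Q(\theta)$ be the expected value of $f$. Each term of (1) is affected by at most $r$ of the changes, so $Q$ is a polynomial of degree at most $r$. Since $f$ takes only the values $0$ and $1$, the number of changes is $|Q'(0)|$. Markov's inequality for polynomials states that a polynomial of degree at most $r$ mapping $[0,1]$ into $[0,1]$ has derivative bounded by $r^2$ there. This proves the assertion, and hence
$$\sum_i\mathbb P[\Omega_{S_i}]\le r^2\,\mathbb P[X]. \tag{5}$$

Now set $N_k=N$. For $r=k,\dots,2$, obtain $N_{r-1}$ from $N_r$ by removing a maximal family of disjoint faces of size $r$. Then $N_r$ contains no face of size greater than $r$. By (5) and Lemma 12, the family removed at step $r$ has at most $r^2\mathbb P[X]/\mu_{k-r}$ members. The first bound follows from
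$$\sum_{r=2}^k r^3(k-r)!\le(k-2)!\sum_{r\ge2}\frac{r^3}{(r-2)!}.$$
The second bound is (5) with $r=1$. ∎

Take for $N$ the set of all relevant items, and take $X=\mathfrak S_n$. Lemmas 12 and 13 give
$$|N|\le1/\mu_{k-1}+O((k-2)!).$$
This proves the last assertion of Theorem 6. The exact bound requires the equality case of the uncertainty principle.

### 5.2 Simple items

From now on $k$ is large. Call a relevant item $a$ *simple* if $\mathbb P[\Omega_a]<\frac{3}{2(k-1)!}$.

**Lemma 14 (Structure of simple items).** *For each simple item $a$ there is a word $\pi_a$ of length $k-1$, not containing $a$, with the following properties.*

1. *$\Omega_a=\mathfrak S_n(\pi_a)$.*
2. *The function $f\mathbf 1_{\pi_a}$ depends only on $c(\pi_a)\cup\{a\}$.*
3. *If $a'\neq a$ is simple and $a'\notin c(\pi_a)$, then $a\notin c(\pi_{a'})$.*

*Proof.* The set $\Omega_a$ is the union of the supports of the functions $\partial_{ab}f$, where $b$ ranges over the other items. These functions have scale at most $k-1$. By Theorem 3, each nonzero one is a multiple of the indicator of a word of length $k-1$.

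We show that only one word occurs. Distinct words $\pi,\pi'$ of length $k-1$ satisfy $\mathbb P[\mathfrak S_n(\pi')\mid\mathfrak S_n(\pi)]\le1/2$:

- If they have the same letters, the probability is zero.
- If $\pi'$ has exactly one letter outside $\pi$, at most two of the $k$ positions of this letter relative to $\pi$ are allowed.
- If $\pi'$ has at least two letters outside $\pi$, the order of these letters is prescribed.

Two different words would thus give $\mathbb P[\Omega_a]\ge\frac3{2(k-1)!}$. Hence $\partial_{ab}f=\lambda_b\mathbf 1_{\pi_a}$ for a single word $\pi_a$. This proves Property 1.

If $b\notin c(\pi_a)$, then $\lambda_b\mathbf 1_{\pi_a}=\partial_{b0}\partial_{ab}f$, which has scale at most $k-2$ by (P). Theorem 3 forces $\lambda_b=0$. So as $a$ moves through a ranking that induces $\pi_a$, the function $f$ jumps only at letters of $\pi_a$, and by fixed amounts. A nonconstant sequence of zeros and ones is determined by its jumps. This proves Property 2.

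By Property 1, the function $f_0=f(1-\mathbf 1_{\pi_a})$ ignores $a$. If $a'\notin c(\pi_a)\cup\{a\}$, Property 2 gives $\partial_{a'b}f=\partial_{a'b}f_0$ for every item $b$. These functions ignore $a$. When $a'$ is simple, one of them is a nonzero multiple of $\mathbf 1_{\pi_{a'}}$. This proves Property 3. ∎

We also need a lemma on words, which is proved in the Appendix.

**Lemma 15 (Incompatible words).** *Let $\ell\ge1$. A family of pairwise incompatible words of length at most $\ell$ uses at most $s_\ell$ letters. If it has $\ell!$ words and uses $s_\ell$ letters, it is the set of final outcomes of a questionnaire of length $\ell$.*

### 5.3 Proof of Theorem 6

**Upper bound.** Let $I$ be a maximal set of simple items such that $a'\notin c(\pi_a)$ for all $a,a'\in I$. Let $W=\bigcup_{a\in I}c(\pi_a)$, and let $N$ be the set of relevant items outside $I\cup W$. By maximality and Property 3 of Lemma 14, $N$ contains no simple item.

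By Property 2, $\mathfrak S_n(\pi_a)$ is disjoint from $\Omega_S$ whenever $S$ avoids $c(\pi_a)\cup\{a\}$. We use this twice.

First take $S=\{a'\}$ with $a'\in I\setminus\{a\}$. It follows that the words $\pi_a$, for $a\in I$, are pairwise incompatible. Lemma 15 gives $|W|\le s_{k-1}$. Let $X$ be the complement of $\bigcup_{a\in I}\mathfrak S_n(\pi_a)$, and let $\xi=\mathbb P[X]$. Then
$$|I|=(1-\xi)(k-1)!.$$

Second, $\Omega_S\subset X$ for every $S\subset N$. Since no item of $N$ is simple, Lemma 13 gives
$$|N|\le\tfrac23\,\xi\,(k-1)!+O\big(\xi\,(k-2)!\big)\le\tfrac34\,\xi\,(k-1)!$$
for large $k$. The number of relevant items is therefore at most
$$|I|+|W|+|N|\le s_k-\tfrac14\,\xi\,(k-1)!\le s_k .$$

**Equality.** If there are $s_k$ relevant items, then $\xi=0$ and $|W|=s_{k-1}$. By Lemma 15, the words $\pi_a$ are the final outcomes of a questionnaire of length $k-1$. Extend it by naming $a$ after the outcome $\pi_a$. By Property 2 of Lemma 14, the extended questionnaire decides $E$.

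**Existence.** Take a questionnaire of length $k$ that names $s_k$ distinct items. Let $E$ be the event that the last item named comes first in the final outcome. The items named at the last step are clearly relevant.

Any other item can be moved so as to switch between two branches whose later items are disjoint. For the first item, this is done by moving it past the second. Put the later items of one branch at the front of the ranking, in the reverse of the order of the steps at which they are named. Put those of the other branch at the back. The switch then changes $\mathbf 1_E$, so the item is relevant. ∎

## 6 Discussion and future directions

**The threshold on $k$.** The exact statements are proved only for sufficiently large $k$. We have not optimized the threshold, and the one given by the proof is very large. We do not know whether $k=2$ and $k=3$ are the only exceptions. Part 3 of Theorem 3 and the last assertion of Theorem 6 hold for every $k\ge2$.

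**The range of the structure theorem.** A function in $V^k$ with support $K/k!$ has a short expansion when $K\le k/\log^5k$, and need not have one when $K\le k$. It would be interesting to know whether the transition occurs at a constant multiple of $k$.

**Approximate identifiability.** An event may have a probability that the marginals determine only up to a small error. Our proofs rely on the exact cancellation in (2), and they do not cover such events.

## 7 Conclusion

For large $k$, the most concentrated functions of scale $k$ are the multiples of the indicators of single incomplete rankings. As a consequence, an event identified by rankings of $k$ items involves no more items than an adaptive interview of length $k$ can reach, however large the catalog. Cancellations between marginals do better at scales $2$ and $3$, but their advantage disappears at large scales.

## Appendix. Proof of Lemma 15

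Pairwise incompatible words of length at most $\ell$ define disjoint events, each of probability at least $1/\ell!$. So there are at most $\ell!$ such words. If there are exactly $\ell!$, they all have length $\ell$ (for $\ell\ge2$), and their events partition $\mathfrak S_n$.

**The bound.** We argue by induction on $\ell$. For $\ell=1$ there is at most one word, and the bound is clear.

Let $\ell\ge2$. Call a subfamily a *cover* if it uses all the letters, and take a minimal cover. Each of its words has a letter that occurs in no other word of the cover. Choose one such letter $t$ in each word. Denote that word by $w_t$, and let $\pi_t$ be $w_t$ with $t$ deleted.

Incompatibility is witnessed by a pair of common letters, so the words $\pi_t$ are still pairwise incompatible. There are thus at most $(\ell-1)!$ of them, and by induction they use at most $s_{\ell-1}$ letters. The original family uses at most $(\ell-1)!+s_{\ell-1}=s_\ell$ letters.

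**Equality for $\ell\le3$.** The cases $\ell=1,2$ are immediate. For $\ell=3$ we have six words of length three on four letters. Two words with different sets of letters share exactly two letters, which they order in opposite ways.

If all four triples of letters occur, each carries only one word, which gives four words in all.

If exactly three triples occur, they share a letter $a$. In each triple, the order of $a$ relative to both other letters is fixed. A triple then carries at most two words, and it carries two only if $a$ is first in both or last in both. Six words would require "first" and "last" to alternate around a triangle, which is impossible.

Hence exactly two triples $\{a,b,t\}$ and $\{a,b,t'\}$ occur. Up to exchanging $a$ and $b$, the words are the insertions of $t$ into $ab$ and of $t'$ into $ba$. These are the outcomes of a questionnaire.

**Equality for $\ell\ge4$.** Equality in the bound forces every minimal cover to have $(\ell-1)!$ words, and forces the words $\pi_t$ to use $s_{\ell-1}$ letters. By induction, the $\pi_t$ are the final outcomes of a questionnaire. In particular, each of their letters occurs in at least $\ell-1\ge3$ of them.

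No word $w$ of the family contains two of the deleted letters $t,t'$. Otherwise, replacing $w_t$ and $w_{t'}$ by $w$ would give a cover with fewer than $(\ell-1)!$ words.

If a word $w$ of the family is compatible with $\pi_t$, then it contains $t$, because it is either equal to $w_t$ or incompatible with $w_t$. The events $\mathfrak S_n(\pi_t)$ partition $\mathfrak S_n$, so $w$ is compatible with exactly one $\pi_t$, and $\mathfrak S_n(w)\subset\mathfrak S_n(\pi_t)$. Thus $\pi_t$ is a subword of $w$, and $w$ is an insertion of $t$ into $\pi_t$. The family has $\ell!$ words, so all these insertions occur. ∎

## References

Alon, N., Kaufman, T., Krivelevich, M., Litsyn, S., and Ron, D. (2005). Testing Reed–Muller codes. *IEEE Transactions on Information Theory*, 51.

Chiarelli, J., Hatami, P., and Saks, M. (2020). An asymptotically tight bound on the number of relevant variables in a bounded degree Boolean function. *Combinatorica*, 40.

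Clémençon, S., Jakubowicz, J., and Sibony, E. (2014). Multiresolution analysis of incomplete rankings. arXiv:1403.1994.

Dafni, N., Filmus, Y., Lifshitz, N., Lindzey, N., and Vinyals, M. (2021). Complexity measures on the symmetric group and beyond. In *Innovations in Theoretical Computer Science*.

Filmus, Y. (2022). Junta threshold for low degree Boolean functions on the slice. arXiv:2203.04760.

Filmus, Y. and Ihringer, F. (2019). Boolean constant degree functions on the slice are juntas. *Discrete Mathematics*, 342.

Kasami, T. and Tokura, N. (1970). On the weight structure of Reed–Muller codes. *IEEE Transactions on Information Theory*, 16.

Mao, C. and Wu, Y. (2020). Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. arXiv:2009.06784.

Meshulam, R. (1992). An uncertainty inequality for groups of order $pq$. *European Journal of Combinatorics*, 13.

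Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4.

Ragnarsson, K. and Tenner, B. E. (2011). Homology of the Boolean complex. *Journal of Algebraic Combinatorics*, 34.

Reiner, V., Saliola, F., and Welker, V. (2014). Spectra of symmetrized shuffling operators. *Memoirs of the American Mathematical Society*, 228(1072).

Sibony, E., Clémençon, S., and Jakubowicz, J. (2016). A multiresolution analysis framework for the statistical analysis of incomplete rankings. arXiv:1601.00399.

Specht, W. (1950). Gesetze in Ringen. I. *Mathematische Zeitschrift*, 52.

Tuza, Z. (1985). Critical hypergraphs and intersecting set-pair systems. *Journal of Combinatorial Theory, Series B*, 39.

Wellens, J. (2022). Relationships between the number of inputs and other complexity measures of Boolean functions. *Discrete Analysis*.

Yuster, R. (2020). Perfect sequence covering arrays. arXiv:2002.08914.
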